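# Known Edge Weights in Place of Kruskal's Condition: Identifying Directed Graphs by Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adjacency matrix of a linear structural equation model can be sought among the joint diagonalizers of its correlation matrices. The standard guarantee assumes Kruskal's condition, meaning that no two nodes have proportional input variance profiles. This paper proves two guarantees for arbitrary nonzero profiles, and hence for a single correlation matrix. Both assume exact statistics and generic weights, and neither assumes a known graph. The first concerns the sparsest diagonalizer, and requires one known weight in every 2-cycle whose nodes have proportional profiles. One further known in-link weight in each row that is not fully known then identifies any graph. Under an extra condition on cycles, the identifying sets of known weights are characterized exactly. This covers all acyclic graphs, almost all graphs without 2-cycles, and all graphs under Kruskal's condition. The second guarantee allows unknown 2-cycles and uses no sparsity. In a group of $n$ nodes with proportional profiles, $\lceil n/2\rceil$ known weights per node suffice, if they and the unit diagonal are spread evenly over columns that are nonzero throughout the group. On complete graphs this number cannot be lowered for any $n\ge2$.**

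***Index Terms*—Structural equation models, joint diagonalization, identifiability, Kruskal rank, feedback vertex set.**

## I. Introduction

Influence in gene, brain and financial networks is directed and often circulates in loops. Structural equation models (SEMs) describe such influence, but their inputs are rarely measured. Shen, Fu, Giannakis and Sidiropoulos [1] therefore proposed recovering the network by joint diagonalization (JD) of output correlation matrices, aided by a few known edge weights. Their Theorem 1 asserts uniqueness if the input variance matrix has Kruskal rank at least two and two nonzero weights are known per column.

Two issues remain. The rank condition fails as soon as two inputs vary proportionally, and in particular for stationary data. Also, the ambiguity of JD acts on rows, so the column hypothesis needs correction (Example 1).

Under the rank condition, the remaining ambiguity is the cycle reversal of Lacerda et al. [2], which Sharifian et al. [3] relate to feedback vertex sets. Without it, the closest results are those of Rubio-Ramírez et al. [4] and Bacchiocchi et al. [5]. They resolve $n$ nodes with proportional profiles sequentially, using $n-1,n-2,\dots,0$ restrictions, and [5] also assumes a known ranking of the variance shifts. Another line of work uses sparsity without known weights. It gives equivalence classes of graphs [6], model dimensions [7], and uniqueness up to permutation for triangularizable factors [8]. For a graph known to be a single cycle, one weight determines the others [9].

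This paper removes the rank condition in two regimes.

- Suppose that every 2-cycle between nodes with proportional profiles has a known weight. Theorem 1 gives a local test for a row to be correct in every sparsest solution. Under a further condition on cycles, it gives a necessary and sufficient criterion for identifiability. For graphs without 2-cycles, one known weight per row does the work of the quadratically many restrictions in [4], [5].
- For densely connected groups, Theorem 2 allows unknown 2-cycles and gives uniqueness among all solutions. It lowers the largest number of known weights in a row from $n-1$ to $\lceil n/2\rceil$, which is optimal on complete graphs.

Section II sets up the problem, Sections III and IV prove the theorems, and Section V lists what remains open.

*Notation.* The $i$th coordinate vector is $e_i$, and $a\vee b:=ab^\top+ba^\top$. The submatrix of $E$ with rows in $I$ is $E_I$. The transcendence degree over $\mathbb Q$ of the field generated by a list of numbers is $\operatorname{td}(\cdot)$. Cycles are always directed.

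## II. Preliminaries and Problem Statement

### A. Background

Consider the SEM $y_t=Ay_t+Bx_t$ on a graph $\mathcal G$ with $N$ nodes. Here $B$ is diagonal and invertible, $a_{ii}=0$, and $a_{ij}\ne0$ signifies an edge $j\to i$. Let $H:=I-A$ have rows $h_i^\top$. The entries of $A$ in a set $\Omega$ of off-diagonal positions are known. A node whose entire row is known is an *anchor*. The following assumptions hold throughout.

**(as0)** The input has a fixed correlation matrix $R^x_m$ on each of $M\ge1$ segments.

**(as1)** Each $R_m^x$ is diagonal, and the $M\times N$ matrix $R^x$ of their diagonals has no zero column.

**(as2)** With $\mathcal G,B,R^x,\Omega$ fixed, the nonzero entries of $A$ have a joint density. In particular, $H$ is almost surely invertible.

**(as3)** Known entries outside anchor rows are nonzero.

The output correlations satisfy $HR_m^yH^\top=BR_m^xB$. A *solution* is a real matrix $\hat H$ such that

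$$\hat HR^y_m\hat H^\top\text{ is diagonal }\ \forall m,\qquad \hat h_{ii}=1\ \ \forall i,\qquad \hat h_{ij}=h_{ij}\ \ \forall (i,j)\in\Omega. \tag{1}$$

Group the non-anchor nodes into *classes*, two nodes sharing a class when their columns of $R^x$ are proportional. Kruskal's condition $\operatorname{kr}(R^x)\ge2$ makes all classes singletons. Put $D:=\sum_mBR^x_mB$, $\omega_i:=1/D_{ii}$ and $G:=D^{-1/2}H$. The next description of the solutions is standard; cf. [5].

**Lemma 1:** *Every solution equals $\operatorname{Diag}(\hat\omega)^{-1/2}QG$ with $\hat\omega>0$ and $Q$ orthogonal. Row $i$ of $Q$ is $e_i^\top$ for each anchor $i$, and every other row is supported on one class. If $\hat{\mathcal C}$ indexes the rows supported on the class $\mathcal C$, then $|\hat{\mathcal C}|=|\mathcal C|$ and*

$$\sum_{k\in\hat{\mathcal C}}\hat\omega_k\hat h_k\hat h_k^\top=\sum_{i\in\mathcal C}\omega_ih_ih_i^\top=:K_{\mathcal C}. \tag{2}$$

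*Conversely, a matrix with the correct anchor rows is a joint diagonalizer if it satisfies (2) for some partition $\{\hat{\mathcal C}\}$ and some $\hat\omega>0$.*

*Proof:* The matrices $P_m:=GR^y_mG^\top$ are diagonal and sum to $I$. Their $i$th and $k$th diagonal entries agree for all $m$ exactly when columns $i$ and $k$ of $R^x$ are proportional. Put $1/\hat\omega_k:=\sum_m\hat h_k^\top R_m^y\hat h_k>0$ and $Q:=\operatorname{Diag}(\hat\omega)^{1/2}\hat HG^{-1}$. Then $QQ^\top=I$, and all $QP_mQ^\top$ are diagonal exactly when the rows of $Q$ are common eigenvectors of the $P_m$. Anchor rows are coordinate vectors, and the other rows are orthogonal to them. This gives (2). Conversely, (2) makes $Q$ orthogonal with rows supported as stated. ∎

### B. Problem Setup

Call $A$ *identifiable* if every solution other than $H$ has more nonzero entries than $H$. Competing solutions may have any graph and any partition. If $\operatorname{kr}(R^x)\ge2$, all solutions are equally sparse, so this is the notion used in [1].

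An edge is *hidden* if its weight is not known. An edge or cycle is *internal* if its nodes lie in one class. A non-anchor node is *pinned* if it has a known in-link, and *free* otherwise. Let $\mathcal P_i$ be the set of parents of $i$, let $\mathcal U_i\subseteq\mathcal P_i$ contain those joined to $i$ by a hidden in-link, and put $\mathcal S_i:=\mathcal P_i\cup\{i\}$.

**Problem statement:** Determine the sets $\Omega$ for which $A$ is almost surely identifiable, with no assumption on $\operatorname{kr}(R^x)$.

**Example 1.** Let $N=5$, and let nodes 1, 2, 3 have known nonzero in-links from all other nodes. Every column then contains at least two known nonzero weights. Let the only other weights be $a_{45}=a$ and $a_{54}=b$. Swapping and rescaling rows 4 and 5 of $H$ gives a second solution, with $\hat a_{45}=1/b$ and $\hat a_{54}=1/a$. Thus [1, Theorem 1] must be read with rows in place of columns.

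## III. Identifiability of the Sparsest Joint Diagonalizer

### A. A graphical criterion

**Definition 1.** A non-anchor node $k$ is *tied* to $l$ if $l\to k$ is a hidden edge, or $k\to l$ is a hidden internal edge. It is *tight* if it has a parent to which it is not tied. A node $r$ in class $\mathcal C$ is *firm* if it is tight, and so is every $s\in\mathcal U_r\cap\mathcal C$ that is tied to all other parents of $r$.

Without internal 2-cycles, tight simply means pinned.

**Definition 2** ([10]). An edge $s\to r$ is *covered* if $\mathcal P_r=\mathcal P_s\cup\{s\}$.

Two further assumptions are used in this section.

**(as4)** No internal 2-cycle has two hidden edges.

**(as5)** Every internal cycle through a pinned node passes through a firm node.

**Theorem 1:** *Under (as0)–(as4), the following hold with probability one.*

*(a) Every solution with at most as many nonzero entries as $H$ has the correct row at each firm node.*

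*(b) If (as5) also holds, then $A$ is identifiable if and only if*

- *(c1) no cycle of $\mathcal G$ consists of free nodes; and*
- *(c2) no internal covered edge joins two free nodes.*

The proof occupies the next three subsections. Two consequences show the scope of the theorem.

**Corollary 1:** *Let $\mathcal G$ be arbitrary, and assume (as0)–(as3). Designate one edge in each internal 2-cycle. If the designated edges are known, and each non-anchor node has a known in-link that is not designated, then $A$ is almost surely identifiable.*

*Proof:* Assumption (as4) holds. All non-anchor nodes are tight, hence firm. ∎

**Corollary 2:** *Under (as0)–(as3), conditions (c1) and (c2) characterize almost sure identifiability in each of the following cases.*

*(i) There is no internal cycle. This holds if $\operatorname{kr}(R^x)\ge2$ or $\mathcal G$ is acyclic.*

*(ii) $\mathcal G$ has no 2-cycle, and no node has two adjacent parents.*

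*(iii) $\mathcal G$ has no 2-cycle, and for each edge $s\to r$ some other parent of $r$ is not adjacent to $s$.*

*Case (iii) includes all but a fraction at most $N^2(8/9)^{N-2}$ of the graphs without 2-cycles.*

*Proof:* In case (i), (as4) and (as5) are vacuous. In the other cases, every pinned node is firm. In a uniformly random graph without 2-cycles, fix $s$ and $r$. Each remaining node independently points to $r$ and is nonadjacent to $s$ with probability $1/9$. A union bound gives the last claim. ∎

### B. A tangent space argument

The approach is inspired by contact loci in tensor identifiability [11] and by stresses in global rigidity [12]. Assume (as4). Treat $z:=(\omega_i,h_{ij})$ as a variable, where $i$ ranges over non-anchor nodes, $j\in\mathcal P_i$ and $\omega_i>0$. Let $\Psi(z)$ list all $K_{\mathcal C}$ and the known weights in these rows.

For a class $\mathcal C$, let $\mathcal T=\mathcal T_{\mathcal C}(z)$ be the space of matrices

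$$X=\sum_{i\in\mathcal C}\big(c_ih_ih_i^\top+h_i\vee u_i\big),\qquad \operatorname{supp}u_i\subseteq\mathcal U_i. \tag{3}$$

The vectors in the range of $d\Psi$ that leave the known weights fixed form $\prod_{\mathcal C}\mathcal T_{\mathcal C}$.

At $A=0$, (as4) gives $c_i=X_{ii}$, and $u_{ij}=X_{ij}$ for $j\in\mathcal U_i$; cf. [7, Lemma 6]. Hence the coefficients in (3) are unique, and $d\Psi$ is injective, outside a proper algebraic set that avoids $A=0$. Only such points are considered below.

Let $\mathcal L_i:=\operatorname{span}\{h_i,\ e_j:j\in\mathcal U_i\}$. Call $\xi_i(X):=c_ih_i+u_i\in\mathcal L_i$ the $i$th *component* of $X$. It is a multiple of $h_i$ exactly when $u_i=0$. Define

$$\mathcal N_r:=\{v\in\mathcal L_r:\ e_j\vee v\in\mathcal T\ \ \forall j\in\mathcal P_r\}.$$

Since $h_r\vee v\in\mathcal T$, each $v\in\mathcal N_r$ satisfies $e_l\vee v\in\mathcal T$ for all $l\in\mathcal S_r$. These spaces are given by linear systems with polynomial coefficients. Outside a proper algebraic set, they therefore have minimal dimension and vary smoothly.

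If $X(z)\in\mathcal T(z)$ is smooth, differentiating (3) gives $\partial X/\partial h_{rj}\equiv e_j\vee\xi_r(X)$ modulo $\mathcal T$. Consequently,

$$\partial X/\partial h_{rj}\in\mathcal T\ \ \forall j\in\mathcal P_r\quad\Longrightarrow\quad\xi_r(X)\in\mathcal N_r. \tag{4}$$

Two facts on semialgebraic sets will be used [13]. Such a set of positive measure has interior. Also, a semialgebraic family of nonempty sets over an open set has a smooth selection over some nonempty open subset.

**Lemma 2:** *Almost surely, every solution with at most as many nonzero entries as $H$ has the following property. For each $k\in\hat{\mathcal C}$, the matrix $\hat X_k:=\hat\omega_k\hat h_k\hat h_k^\top$ lies in $\mathcal T_{\mathcal C}$, and $\xi_r(\hat X_k)\in\mathcal N_r$ for all $r\in\mathcal C\setminus\{k\}$.*

*Proof:* Fix one of the finitely many supports and partitions of a competitor. Define $\hat z$, $\hat\Psi$ and $\hat{\mathcal T}_{\mathcal C}$ for it as above. Then $\dim\hat z\le\dim z$, and solutions satisfy $\hat\Psi(\hat z)=\Psi(z)$.

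Let $\mathcal Z$ be the semialgebraic set of $z$ for which some such $\hat z$ violates the conclusion. If $\mathcal Z$ is not null, there is a smooth selection $\hat z=\phi(z)$ of violators on an open set. Since $d\Psi=d\hat\Psi\,d\phi$ is injective, $d\phi$ is square and invertible. Hence $d\Psi$ and $d\hat\Psi$ have equal ranges, and $\hat X_k\in\hat{\mathcal T}_{\mathcal C}=\mathcal T_{\mathcal C}$.

The known entries of $\hat h_k$ equal those of $h_k$, so they do not depend on $h_{rj}$ when $r\ne k$. Thus $\partial\hat X_k/\partial h_{rj}\in\hat{\mathcal T}_{\mathcal C}=\mathcal T_{\mathcal C}$. By (4) the conclusion holds, a contradiction. So $\mathcal Z$ is null.

It remains to fix $\omega$. For a positive diagonal $S=\operatorname{Diag}(s)$, apply

$$h_i\mapsto Sh_i/s_i,\qquad\omega_i\mapsto s_i^2\omega_i \tag{5}$$

to both $z$ and $\hat z$. This preserves $\hat\Psi(\hat z)=\Psi(z)$. It sends $\mathcal T$ to $S\mathcal TS$, $\mathcal N_r$ to $S\mathcal N_r$, and $\xi_r$ to $s_rS\xi_r$. The slices of $\mathcal Z$ at different $\omega$ are therefore invertible linear images of each other. By Fubini's theorem, each is null. ∎

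### C. Firm nodes and acyclic classes

**Lemma 3:** *If $r$ is firm, then $\mathcal N_r=\{0\}$ almost everywhere.*

*Proof:* Otherwise the minimal dimension of $\mathcal N_r$ is positive. Set $h_{ij}=\epsilon$ on all edges. Along a sequence of nonzero $\epsilon\to0$, take unit vectors $v\in\mathcal N_r$ converging to some $\bar v$, which is supported on $\mathcal U_r\cup\{r\}$. For $l\in\mathcal S_r$, the coefficients of $e_l\vee v$ in (3) converge to those of $\bar X:=e_l\vee\bar v$ at $A=0$.

Choose $k$ with $\bar v_k\ne0$. Then $\bar X_{lk}\ne0$ for each choice of $l$. The form of (3) at $A=0$ shows that $k\in\mathcal C$ and that $k$ is tied to every other element of $\mathcal S_r$. Since $r$ is firm, $k$ has a parent $j$ to which it is not tied. Hence $j\notin\mathcal S_r$, and column $j$ of $e_l\vee v$ vanishes. Entry $(k,j)$ of (3) reads

$$0=\sum_{i\in\mathcal C}\big(c_ih_{ik}h_{ij}+h_{ik}u_{ij}+h_{ij}u_{ik}\big).$$

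As $k$ is not tied to $j$, we have $u_{kj}=0$, and $u_{jk}=0$ if $j\in\mathcal C$. Every remaining term has a factor $\epsilon$. Moreover, all $u_{ij}$ tend to zero, and so does $c_j$ if present, because column $j$ of $\bar X$ vanishes. Dividing by $\epsilon$ and passing to the limit gives

$$\bar X_{kk}+\sum_{i\in\mathcal J}\bar X_{ik}=0,\qquad\mathcal J:=\{i\in\mathcal C:\ k\in\mathcal U_i,\ j\in\mathcal P_i\}.$$

If $\mathcal J\cap\mathcal S_r$ is nonempty, choose $l$ in it. Then $l\neq k$ and column $k$ of $\bar X$ is $\bar v_ke_l$, so $\bar v_k=0$. Otherwise choose $l=k$, which gives $2\bar v_k=0$. Both cases contradict the choice of $k$. ∎

**Lemma 4:** *If $\mathcal C$ has no internal cycle and (c2) holds, then almost everywhere $\mathcal N_r\subseteq\operatorname{span}\{h_r\}$ for all $r\in\mathcal C$.*

*Proof:* Order $\mathcal C$ topologically. If all components of $X\in\mathcal T$ after the $r$th vanish, then column $r$ of $X$ equals $\xi_r(X)$. So if the columns $i\ge r$, $i\in\mathcal C$, of $X$ vanish, the corresponding components vanish too.

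Suppose that $r$ has a known in-link from $j$, and let $v\in\mathcal N_r$. Applying these observations to $e_j\vee v$ gives $v_re_j\in\mathcal L_r$. Since $e_j\notin\mathcal L_r$,

$$r\text{ pinned and }v\in\mathcal N_r\quad\Longrightarrow\quad v_r=0. \tag{6}$$

Let $r$ be the first node for which the lemma fails. Work on an open set where it fails for $r$ and holds for all earlier nodes. Shrink the set so that the $\mathcal N_i$ vary smoothly, the weights are nonzero, and the $h_i$ are independent.

At each point there is a nonzero $v\in\mathcal N_r$ supported on $\mathcal U_r$. For pinned $r$ this is (6). For free $r$ we have $h_r\in\mathcal N_r$, and a multiple of $h_r$ can be subtracted.

Extend $v$ locally to a smooth section of $\mathcal N_r$. Both $vv^\top$ and its derivatives $v\vee\partial v$ lie in $\mathcal T$, so (4) gives $\xi_i(vv^\top)\in\mathcal N_i$ for all $i$. At the chosen point, the components from $r$ onward vanish. Hence

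$$vv^\top=\sum_{i<r}c_ih_ih_i^\top.$$

By rank, exactly one coefficient $c_s$ is nonzero. Thus $h_s\in\mathcal N_r$, $\mathcal S_s\subseteq\mathcal U_r$ and $h_s\in\mathcal N_s$. By (6), $s$ is free. After shrinking the open set again, $s$ is the same throughout.

For $l\in\mathcal P_r$, the matrix $e_l\vee h_s\in\mathcal T$ depends only on row $s$. By (4), its components with $i\ne s$ lie in $\mathcal N_i$, and those from $r$ onward vanish. So

$$e_l\vee h_s=w\vee h_s+\sum_{i\ne s}c_i'h_ih_i^\top,\qquad w\in\mathcal L_s.$$

Evaluating these quadratic forms at vectors dual to the $h_i$ gives $c_i'=0$. Therefore $e_l=w$, and $l\in\mathcal S_s$. We have shown $\mathcal P_r\subseteq\mathcal S_s\subseteq\mathcal U_r$. Thus $r$ is free and $s\to r$ is covered, contrary to (c2). ∎

### D. Proof of Theorem 1

*Part (a).* Let $r\in\mathcal C$ be firm, and put $p:=H^{-1}e_r$. For $k\in\hat{\mathcal C}\setminus\{r\}$, Lemmas 2 and 3 give $\xi_r(\hat X_k)=0$. By (3), $p^\top\hat X_kp=0$, which means $Q_{kr}=0$. This also holds for $k\notin\hat{\mathcal C}$. Since $Q$ is orthogonal, its $r$th row is $\pm e_r^\top$. The unit diagonal then gives $\hat h_r=h_r$.

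*Part (b), sufficiency.* By (c1) and (as5), every internal cycle contains a firm node. Declare the firm nodes to be anchors. By part (a), this discards no solution with at most as many nonzero entries as $H$. The new classes have no internal cycles, and the free nodes are unchanged.

For such a solution, Lemmas 2 and 4 show that $\xi_r(\hat X_k)$ is a multiple of $h_r$ when $r\ne k$. The same follows for $r=k$, because $\sum_{k\in\hat{\mathcal C}}\hat X_k=K_{\mathcal C}$ has components $\omega_rh_r$. Each rank-one matrix $\hat X_k$ is thus a combination of the $h_rh_r^\top$. Hence, for a permutation $\pi$ fixing the anchors,

$$\hat h_k=h_{\pi(k)}/h_{\pi(k)k}. \tag{7}$$

If $\pi(k)\ne k$, then $k\to\pi(k)$ is an edge. A known in-link $j\to k$ would force $h_{\pi(k)j}=h_{\pi(k)k}h_{kj}$, which has probability zero. So every nontrivial cycle of $\pi$ is a cycle of free nodes in $\mathcal G$. By (c1), $\hat H=H$.

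*Part (b), necessity.* Both constructions are known [2], [6]. If (c1) fails, let $\pi$ be the successor map of a cycle of free nodes. Then (7) is a different solution that is equally sparse.

If (c2) fails at $s\to r$, let $g_s,g_r$ be the corresponding rows of $G$, and put $a:=G_{ss}$ and $b:=G_{rs}$. Replace these rows by $ag_s+bg_r$ and $ag_r-bg_s$, and normalize the diagonal. By Lemma 1 the result is a solution. It loses the edge $s\to r$ and gains only $r\to s$. ∎

**Remark 1 (Comparison with [1]):** If $\operatorname{kr}(R^x)\ge2$, identifiability holds exactly when the anchors and pinned nodes meet every cycle. This implies the corrected theorem of [1], with one known weight per node of a feedback vertex set replacing two per row. Graphs in case (iii) of Corollary 2 have no covered edges. For almost all graphs without 2-cycles, the same criterion therefore holds with $M=1$.

## IV. Identifiability with Hidden Reciprocal Links

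Assumptions (as4) and (as5) are now dropped. Diagonal positions of $H$ count as known positions, but not as known weights.

**Definition 3.** Let $\mathcal C$ be a class of size $n$, and put $d:=\lceil n/2\rceil+1$. The class is *half-known* if its rows contain a set $\Gamma$ of known positions such that:

- each row of $\mathcal C$ has exactly $d$ positions in $\Gamma$;
- each column has at most $d$ positions in $\Gamma$; and
- if column $j$ meets $\Gamma$, then $h_{ij}\ne0$ for all $i\in\mathcal C$.

A singleton is half-known exactly when it is pinned.

**Theorem 2:** *Under (as0)–(as3), the following hold with probability one.*

*(a) If every class is half-known, then $H$ is the only solution of (1).*

*(b) Let all off-diagonal entries of $A$ be nonzero. Suppose that a class of size $n\ge2$ has fewer than $\lceil n/2\rceil$ known weights in each row, or fewer than $\binom n2$ in total. Then $A$ is not identifiable.*

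The main tool is the following inequality, proved in the Appendix.

**Lemma 5:** *Let $2d\ge n+2$. Let $I_j\subseteq\{1,\dots,n\}$ be nonempty sets of size at most $d$, with each index in exactly $d$ of them. Let $Q$ be real orthogonal and $\Lambda$ real diagonal, both $n\times n$, with $E:=Q-\Lambda\ne0$. Then*

$$\operatorname{td}(Q,\Lambda)<\sum_j\operatorname{rank}E_{I_j},$$

*unless $n=2$ and the rows of $E$ are nonzero and parallel.*

*Proof of Theorem 2(a):* Almost surely, the nonzero weights are algebraically independent over $\mathbb Q(\sqrt{\omega_1},\dots,\sqrt{\omega_N})$. Multiply the columns of $G$ by further independent real transcendentals. The resulting matrix $Y$ has algebraically independent nonzero entries. For a solution as in Lemma 1, put $\lambda_i:=\sqrt{\hat\omega_i/\omega_i}$. Then

$$(QY)_{ij}=\lambda_iY_{ij}\quad\text{at every known position}. \tag{8}$$

Process the classes in order of increasing size. We show that $\hat{\mathcal C}=\mathcal C$ and that the corresponding block of $Q$ is diagonal. Let $F:=\mathcal C\setminus\hat{\mathcal C}$ and $f:=|F|$. The $f$ *foreign* nodes in $\hat{\mathcal C}\setminus\mathcal C$ belong to later classes, so each has at least $d$ known nonzero positions.

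Let $Q_0$ be the orthogonal block of $Q$ with rows $\hat{\mathcal C}$ and columns $\mathcal C$, with the foreign rows placed at the indices $F$. Let $\Lambda_0$ have diagonal entries $\lambda_i$ outside $F$, and new independent real transcendentals on $F$. Put $E:=Q_0-\Lambda_0$, $\kappa:=\operatorname{td}(Q_0,\Lambda_0)$, and $I_j:=\{i:(i,j)\in\Gamma\}$ for the columns $j$ meeting $\Gamma$.

Take the $\nu$ nonzero entries of $Y_{\mathcal C}$, together with $d$ known nonzero entries of each foreign row of $Y$. These $\nu+fd$ numbers are algebraically independent. They lie in a field built in three steps.

1. Adjoin $Q_0$ and the $\lambda_i$ with $i\in\mathcal C\setminus F$. This has transcendence degree $\kappa-f$.
2. Adjoin $Y_{\mathcal C}$. By (8), its $j$th column lies in $\ker E_{I_j\setminus F}$. Columns meeting $\Gamma$ have no zero entry, so this adds at most $\nu-\sum_j\operatorname{rank}E_{I_j\setminus F}$.
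3. Adjoin the $f$ foreign $\lambda_i$. By (8), the chosen foreign entries are now in the field.

Therefore

$$\kappa\ \ge\ fd+\sum_j\operatorname{rank}E_{I_j\setminus F}\ \ge\ \sum_j\operatorname{rank}E_{I_j}. \tag{9}$$

The exception in Lemma 5 cannot occur. In that case $d=2$ and $\kappa\le3$, whereas the middle term of (9) equals 4 if $f\ge1$. If $f=0$, two columns of $Y_{\mathcal C}$ meeting $\Gamma$ lie in the line $\ker E$, contradicting independence.

Hence $E=0$. The new transcendentals are not entries of $Q_0$, so $f=0$ and $Q_0$ is diagonal. Thus $Q$ is diagonal and $\hat H=H$. ∎

*Proof of Theorem 2(b):* Map the $nN$ parameters of the class $\mathcal C$ to the rows $\mathcal C$ of $K_{\mathcal C}$ and to its $k$ known weights. This polynomial map has a target of dimension $nN-\binom n2+k$.

Suppose that the $\mathcal C\times\mathcal C$ block is positive definite. Then these rows determine the rank-$n$ matrix $K_{\mathcal C}$, and every real preimage has $\omega>0$. By Lemma 1, distinct real preimages give distinct solutions. By (5), it suffices to find a second real preimage for almost every $z$.

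If the Jacobian is nowhere injective, the constant rank theorem provides one. This covers $k<\binom n2$.

In the remaining case, $n$ is odd, each row has $(n-1)/2\ge1$ known weights, and the map is dominant between spaces of equal dimension. Outside a proper algebraic subset of the target, the number of complex preimages is a finite constant. The number of real preimages of a real target has the same parity. It therefore suffices to exhibit an open set of targets without real preimages, an obstruction in the spirit of [4].

Let $G_{\mathcal C}$ be the all-ones matrix, and prescribe the values $\theta_{ij}=0$ on $\Omega$. No orthogonal $Q$ satisfies $(QG_{\mathcal C})_{ij}=\theta_{ij}(QG_{\mathcal C})_{ii}$ on $\Omega$, since all its rows would be orthogonal to the all-ones vector. By compactness of the orthogonal group, this persists for nearby $G_{\mathcal C}$ and $\theta$. The map from $G_{\mathcal C}$ to the rows $\mathcal C$ of $G_{\mathcal C}^\top G_{\mathcal C}$ is open wherever the $\mathcal C\times\mathcal C$ block is invertible. This yields the required open set.

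Finally, no solution has more nonzero entries than the fully nonzero $H$. ∎

**Corollary 3:** *Let $\mathcal G$ be complete and $M=1$, and assume (as0)–(as2). Reveal each weight independently with a fixed probability $p\in(0,1)$. With probability tending to one as $N\to\infty$, $H$ is the only solution if $p>1/2$, and $A$ is not identifiable if $p<1/2$.*

*Proof:* With probability tending to one there are no anchors. If $p<1/2$, then also $|\Omega|<\binom N2$, and Theorem 2(b) applies.

Let $1/2<q<p$, so that $d\le qN$ for large $N$. By max-flow min-cut, $\Gamma$ exists if every $a\times b$ submatrix with $a+b>N$ has at least $d(a+b-N)$ known positions. Since $ab\ge N(a+b-N)$, having $qab$ of them suffices. With $s:=\min(a,b)$, Hoeffding's inequality bounds each failure probability by $e^{-(p-q)^2sN}$. There are at most $2N^{2s}$ such submatrices for each $s$, so the union bound tends to zero. ∎

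**Remark 2 (Comparison with [4], [5]):** Sequential identification starts from a row with $n-1$ restrictions. In Corollary 3 this is an anchor, which is asymptotically absent for every $p<1$. Theorem 2 uses at most $n$ more known weights per class in total when $\Gamma$ includes the diagonal. In return, it roughly halves the largest row requirement and applies to every pattern satisfying Definition 3.

## V. Conclusions

Known edge weights can replace Kruskal's condition in JD-based topology identification with generic weights. Under (as4) and (as5), the sparsest diagonalizer is the true one, and is unique, unless a cycle or an internal covered edge of free nodes can be reversed. For dense classes, $\lceil n/2\rceil$ evenly spread weights per row give uniqueness outright, and this count is optimal on complete graphs.

Three questions are not settled here: a) whether (as5) can be removed from Theorem 1(b); b) which patterns identify sparse classes with hidden 2-cycles; and c) when the identified solution can be computed efficiently from noisy statistics.

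## Appendix: Proof of Lemma 5

For a subspace $U\subseteq\mathbb R^n$, let $\mathbb F_U$ be the field generated by its reduced echelon basis. It is the smallest field over which $U$ has a basis. Put $\tau(U):=\operatorname{td}(\mathbb F_U)$. Let $r_j$ be the dimension of the projection of $U$ onto the coordinates $I_j$, and put $R(U):=\sum_jr_j$.

### A. A bound for subspaces

We first show that if $\dim U=\rho$, then

$$R(U)-\tau(U)\ \ge\ d\rho^2/n\ \ge\ \rho^2/2+\rho^2/n. \tag{10}$$

The double counting is in the style of Shearer's inequality [14].

Multiply the $n\times\rho$ echelon basis by a $\rho\times\rho$ matrix of new transcendentals. The product $V$ has $\operatorname{td}(V)=\tau+\rho^2$. Choose a transcendence basis among its entries. Put $s_j:=|I_j|$. Since $V_{I_j}$ has rank $r_j$, it contains at most $r_j(s_j+\rho-r_j)$ of the chosen entries. Each entry is counted $d$ times, so

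$$d(\tau+\rho^2)\le\rho R+\sum_jr_j(s_j-r_j)\le\rho R+\sum_j\frac d{s_j}r_j(s_j-r_j)\le dR+\rho R-\frac{R^2}n.$$

The last step is the Cauchy–Schwarz inequality with $\sum_js_j=nd$.

Counting $\rho$ independent rows of $V$ gives $R\ge d\rho\ge n\rho/2$. The function $\rho R-R^2/n$ decreases on this range, so it is at most $d\rho^2-d^2\rho^2/n$. This proves (10).

### B. Degrees of freedom of $(Q,\Lambda)$

Let $U$ be the column space of $E$, of dimension $\rho\ge1$. Define

$$Z:=U^\perp,\qquad W:=\{w:\operatorname{Diag}(w)Z\subseteq U\},\qquad\delta:=\dim W.$$

Since $Q^\top$ agrees with $\Lambda$ on $Z$ and preserves inner products, the vector $(1-\lambda_i^2)_i$ lies in $W$. So adjoining $\Lambda$ to $\mathbb F_U$ adds transcendence degree at most $\delta$.

Over a real algebraic extension of the resulting field, $U$ and $Q^\top U=(\Lambda Z)^\perp$ have orthonormal bases. In these bases, the rest of $Q$ is a $\rho\times\rho$ orthogonal matrix. Thus

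$$\kappa:=\operatorname{td}(Q,\Lambda)\le\tau(U)+\delta+\tbinom\rho2. \tag{11}$$

We must show that $\kappa<R(U)$. By (10) and (11), this holds unless

$$\delta\ge\rho/2+\rho^2/n, \tag{12}$$

which we now assume.

### C. The case of large $\delta$

This step adapts the relation between componentwise products of codes and dual distance [15]. Let $\{z_a\}_{a\in P}$ be the reduced echelon basis of $Z$, with pivot set $P$. If $w\in W$ vanishes outside $P$, then $w_a=z_a^\top\operatorname{Diag}(w)z_a=0$ for all $a\in P$. Hence $W$ projects injectively onto the $\rho$ coordinates outside $P$, and $\rho':=\rho-\delta\ge0$. Choose a set $L$ of $\delta$ such coordinates, and a basis $\{w_l\}_{l\in L}$ of $W$, with $w_l$ equal to $e_l$ on $L$.

For $l\in L$, put $u_l:=e_l$ if $Z$ vanishes at coordinate $l$. Otherwise choose $z_a$ with $z_{al}\ne0$, and put $u_l:=\operatorname{Diag}(w_l)z_a/z_{al}$. In both cases $u_l\in U$ equals $e_l$ on $L$ and has at most $\rho'+1$ other nonzero entries.

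Let $U'$ consist of the vectors of $U$ that vanish on $L$. It has dimension $\rho'$, and together with the $u_l$ it spans $U$. Therefore

$$\tau(U)\le\tau(U')+\delta(\rho'+1),\qquad R(U)\ge R(U')+d\delta.$$

Applying (10) to $U'$ and using (11),

$$R(U)-\kappa\ \ge\ \delta(d-\rho'-2)+\frac{\rho'^2-\rho^2+\rho}2\ \ge\ \delta\Big(d-\frac32-\frac{\rho+3\rho'}2\Big).$$

By (12), $\rho+3\rho'\le5\rho/2-3\rho^2/n\le25n/48$. Hence $R(U)-\kappa\ge\delta(23n/96-1/2)$, which is positive for $n\ge3$.

For $n\le2$, (12) and $\delta\le\rho$ force $n=2$ and $\rho=1$. If $E$ has a zero row, then $\tau(U)=0$ and $\kappa\le1<d\le R(U)$. Otherwise we are in the stated exception. ∎

## References

[1] Y. Shen, X. Fu, G. B. Giannakis, and N. D. Sidiropoulos, "Topology identification of directed graphs via joint diagonalization of correlation matrices," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 6, 2020.

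[2] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer, "Discovering cyclic causal models by independent components analysis," in *Proc. UAI*, 2008.

[3] E. Sharifian, S. Salehkaleybar, and N. Kiyavash, "Near-optimal experiment design in linear non-Gaussian cyclic models," in *Proc. NeurIPS*, 2025.

[4] J. F. Rubio-Ramírez, D. F. Waggoner, and T. Zha, "Structural vector autoregressions: Theory of identification and algorithms for inference," *Rev. Econ. Stud.*, vol. 77, 2010.

[5] E. Bacchiocchi, A. Bastianin, T. Kitagawa, and E. Mirto, "Partially identified heteroskedastic SVARs," arXiv:2403.06879.

[6] A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang, "Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs," in *Proc. ICML*, 2020.

[7] C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu, "Structure learning for cyclic linear causal models," in *Proc. UAI*, 2020, arXiv:2006.05978.

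[8] I. Ng, Y. Zheng, X. Dong, and K. Zhang, "On the identifiability of sparse ICA without assuming non-Gaussianity," in *Proc. NeurIPS*, 2023.

[9] A. Boushehrian, S. Salehkaleybar, and N. Kiyavash, "Causal effect identifiability in linear structural causal models with cycles," arXiv:2612.18781.

[10] D. M. Chickering, "A transformational characterization of equivalent Bayesian network structures," in *Proc. UAI*, 1995.

[11] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[12] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

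[15] H. Randriambololona, "On products and powers of linear codes under componentwise multiplication," *Contemp. Math.*, vol. 637, 2015.
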